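# Unconditional duality for generalized problems in complex programming

Claude

*Autonomous unpublished manuscript*

Mahajan and Vartak proved a direct duality theorem, under a hypothesis involving $M$, for the convex program

$$\begin{aligned}&\text{minimize}\quad \operatorname{Re} f(z,\bar z)+\max\{\operatorname{Re}k^Hz\mid k\in K\}\\&\text{subject to}\quad Az-b\in S-M,\quad z\in T .\end{aligned}$$

Here $K\subset\mathbb C^n$ and $M\subset\mathbb C^m$ are compact convex sets, and $S$, $T$ are polyhedral cones. We ask for which $M,S,T$ the theorem holds without any such hypothesis, for all $A,b,K,f$.

If $T$ is not a complex subspace, it does so exactly when $S-M$ is polyhedral. If $T$ is a nonzero complex subspace, $S-M$ must be a complex cylinder over a planar set or have countably many faces. For semialgebraic $M$, exactly the polyhedra and these cylinders then qualify. When $S=\{0\}$ and $m\ge2$, certain convex bodies with infinitely many extreme points also qualify for every complex subspace $T$, and the dimensions $1,\dots,m-1$ of $T$ all give different classes of sets $M$.

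## Introduction

Mahajan and Vartak [7] extended the duality theorem of Mond [9] by placing a compact convex set $M$ in the constraints. They needed a hypothesis on where linear functions attain their maxima over $M$, and they noted that it is automatic for $M=\{0\}$. We study the sets for which it can be deleted.

For a single constraint system, the existence of multipliers for all convex objectives is expressed by the strong conical hull intersection property; see Deutsch, Li and Ward [2] and Jeyakumar [3]. Pataki [11] treats the related question of closed linear images of cones. If multipliers are required for all *real* linear constraints, the theorems of Mirkil [8] and Klee [5] force local polyhedrality. Later characterizations of polytopes, such as [10], also use real sections and projections. Complex sections are used in [1] to characterize complex ellipsoids.

The matrix $A$ in [7] is complex, and this changes the answer when $T$ is a complex subspace. Apart from planar cylinders, a countability theorem replaces polyhedrality (Theorem 2). It yields a full classification for semialgebraic sets (Theorem 3). Countable cannot be improved to finite, and for an explicit family of bodies the answer depends on whether the parameters are rational (Theorem 4). Finally, one real variable suffices to test a set, but in $\mathbb C^m$ as many as $m-1$ complex variables are needed (Theorem 5).

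## Notations and terminology

Write $\langle x,y\rangle=\operatorname{Re}x^Hy$, $\sigma_M(v)=\max_{w\in M}\langle v,w\rangle$, and
$$B^*=\{v\mid\langle v,x\rangle\ge0\text{ for all }x\in B\}.$$
Orthogonal complements refer to $\langle\cdot,\cdot\rangle$; the complement of a complex subspace is complex. The Euclidean norm is $|x|$, and $\|x\|$ is the largest absolute value of the real and imaginary parts of the coordinates of $x$. A bar over a set denotes closure. A convex body is a compact convex set with interior points. Finite sets are counted as countable.

Let $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$. Let $K\subset\mathbb C^n$, $M\subset\mathbb C^m$ be nonempty compact convex sets, and let $T\subset\mathbb C^n$, $S\subset\mathbb C^m$ be polyhedral cones. Let $f:\mathbb C^{2n}\to\mathbb C$ be analytic with $\operatorname{Re}f(z,\bar z)$ convex. The real gradient of this convex function is
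$$h(z)=\overline{\nabla_1f(z,\bar z)}+\nabla_2f(z,\bar z),$$
where $\nabla_1,\nabla_2$ refer to the two groups of variables. The programs of [7] take the following form.

**PROBLEM P (Primal):**
$$\begin{aligned}&\text{minimize}\quad F(z)=\operatorname{Re}f(z,\bar z)+\sigma_K(z)\\&\text{subject to}\quad Az-b\in S-M,\quad z\in T.\end{aligned}$$

**PROBLEM D (Dual):**
$$\begin{aligned}&\text{maximize}\quad g(u,v)=\operatorname{Re}f(u,\bar u)-\langle h(u),u\rangle+\langle b,v\rangle-\sigma_M(v)\\&\text{subject to}\quad h(u)+k-A^Hv\in T^*\ \text{ for some }k\in K,\quad v\in S^*.\end{aligned}$$

**DEFINITION.** The triple $(M,S,T)$ is *unconditional* if, for all $A,b,K,f$ and every optimal solution $z$ of Problem P, there is a $v$ such that $(z,v)$ is feasible for Problem D and $g(z,v)=F(z)$.

Such a pair is optimal for Problem D by weak duality ([7], Theorem 2).

For a closed convex set $X\subset\mathbb C^m$ and $x\in X$, the cone of feasible directions is
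$$R=R_X(x)=\{s(y-x)\mid s\ge0,\ y\in X\}.$$
We call a complex subspace $L$ *regular at $x$* if
$$(R\cap L)^*=R^*+L^\perp .\tag{1}$$
This says that every real linear functional on $L$ which is nonnegative on $R\cap L$ has an extension which is nonnegative on $R$. Taking polars shows that (1) is equivalent to the two conditions
$$\overline{R\cap L}=\overline R\cap L,\tag{2}$$
$$R^*+L^\perp\ \text{ is closed}.\tag{3}$$
Condition (3) is automatic if $\overline R$ is polyhedral, and both are automatic if $R$ is polyhedral.

We say that $X$ has *property $U_d$* if every complex subspace of complex dimension at most $d$ is regular at every point of $X$. The sets $X$ and $-X$ have this property together. If $X$ lies in a translate of a complex subspace $H$, the property may be tested within $H$, since functionals on $L$ and $H$ that agree on $L\cap H$ have a common extension.

A *planar cylinder* is a set $x+E+\Delta w$, where $E$ is a complex subspace, $w\notin E$, and $\Delta\subset\mathbb C$ is nonempty, closed and convex. The compact planar cylinders are the compact convex subsets of complex affine lines.

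## Preliminary results

Besides standard convex analysis [12], we use the following known results. All spaces are finite dimensional.

**RESULT 1** (Klee [5]). If $X$ is closed and convex and $R_X(x)$ is closed for every $x\in X$, then the intersection of $X$ with every polytope is polyhedral.

**RESULT 2** ([12], Theorem 18.4). If a closed convex set is neither an affine set nor a closed half of one, each of its relative interior points lies on a segment joining two relative boundary points.

**RESULT 3** ([12], Corollary 18.7.1). A nonzero closed convex cone containing no line is the closed convex hull of its exposed rays.

**RESULT 4** (Hurewicz; see [4], Section 27). In the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric, the sets consisting only of rational numbers do not form an analytic family.

The first lemma is the usual link between duality and the strong conical hull intersection property [2, 3], adapted to Problems P and D.

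**LEMMA 1.** *Put $X=S-M$. The triple $(M,S,T)$ is unconditional if and only if*
$$\bigl(R_T(z)\cap A^{-1}R_X(x)\bigr)^*=R_T(z)^*+A^HR_X(x)^*\tag{4}$$
*for all $A$, all $z\in T$ and all $x\in X$. If $T$ is a complex subspace of complex dimension $d$, this is equivalent to property $U_d$ for $X$.*

**Proof.** Let $z$ be feasible and $x=Az-b$. The cone in parentheses in (4) is the cone of feasible directions of Problem P at $z$, and the inclusion $\supset$ always holds. If $(z,v)$ is dual feasible and $t=h(z)+k-A^Hv\in T^*$, then
$$F(z)-g(z,v)=\bigl[\sigma_K(z)-\langle k,z\rangle\bigr]+\langle t,z\rangle+\bigl[\langle v,x\rangle+\sigma_M(v)\bigr].\tag{5}$$
The three terms are nonnegative. Moreover,
$$R_T(z)^*=\{t\in T^*\mid\langle t,z\rangle=0\},\qquad R_X(x)^*=\{v\in S^*\mid \langle v,x\rangle+\sigma_M(v)=0\}.$$

Suppose (4) holds and $z$ is optimal. Since $F$ is finite and convex, some subgradient $h(z)+k$ belongs to the left side of (4), where $k\in K$ and $\langle k,z\rangle=\sigma_K(z)$. Writing it as $t+A^Hv$ according to (4) gives a dual feasible pair for which (5) vanishes.

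Conversely, suppose the triple is unconditional, and let $c$ belong to the left side of (4). Take $b=Az-x$, $K=\{0\}$, and the linear objective $\langle c,\cdot\rangle$. Then $z$ is optimal, and the vanishing of (5) places $c$ in the right side of (4).

Now let $T$ be a complex subspace and put $L=AT$, $R=R_X(x)$. A functional in the left side of (4) vanishes on $T\cap\ker A$, so its restriction to $T$ factors through $A$. The two sides of (4) are therefore $T^\perp+A^H(R\cap L)^*$ and $T^\perp+A^HR^*$. Since $A^Hv\in T^\perp$ exactly when $v\in L^\perp$, they agree exactly when (1) holds. As $A$ varies, $L$ runs through all complex subspaces of dimension at most $d$. ∎

**LEMMA 2.** *Let a convex cone $N$ be generated by finitely many vectors and a sequence $a_k\to a$. If $a\in N$ and $-a\notin N$, then $N$ is closed.*

**Proof.** Put $N_0=N\cap(-N)$ and include $a$ among the generators. Since $a\notin N_0$, the nonzero orthogonal projections of the generators on $N_0^\perp$ form a compact set. They generate $N\cap N_0^\perp$, which contains no line, so their convex hull omits $0$. Hence $N\cap N_0^\perp$ is closed, and so is $N=N_0+(N\cap N_0^\perp)$. ∎

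One case of our question reduces to Klee's theorem.

**THEOREM 1.** *If $T$ is not a complex subspace, then $(M,S,T)$ is unconditional if and only if $X=S-M$ is polyhedral.*

**Proof.** For polyhedral $X$, (4) is Farkas' lemma.

Conversely, assume (4). The cone $T^*$ is not a complex subspace, so there is $a\in T^*$ with $ia\notin T^*$. Then $\Gamma=\{a^Hz\mid z\in T\}$ is a nonzero polyhedral cone lying in a half-plane of $\mathbb C$. Choose scalars $\alpha_\pm$ with
$$1\in\alpha_\pm\Gamma\subset\{\zeta\mid\pm\operatorname{Im}\zeta\ge0\}.$$
Let $x\in X$, $R=R_X(x)$ and $u\in\overline R$. Define $Ay=\alpha_\pm(a^Hy)u$. Taking polars in (4) at $z=0$ gives
$$\overline{T\cap A^{-1}R}=T\cap A^{-1}\overline R .$$
Thus there are $\zeta_\pm$ arbitrarily near $1$ with $\pm\operatorname{Im}\zeta_\pm\ge0$ and $\zeta_\pm u\in R$. Some convex combination of $\zeta_+$ and $\zeta_-$ is real and positive, so $u\in R$.

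Let $B$ be a cube containing $-M$. By Result 1, $X\cap B$ is a polytope, and $X=(X\cap B)+S$. ∎

## Duality

We turn to the case in which $T$ is a nonzero complex subspace.

**THEOREM 2.** *Let $X\subset\mathbb C^m$ be nonempty, closed and convex, and suppose (2) holds at every point of $X$ for every complex line $L$. Then $X$ is a planar cylinder or has only countably many faces.*

*In particular, this conclusion holds for $X=S-M$ whenever $(M,S,T)$ is unconditional and $T$ is a nonzero complex subspace.*

**Proof.** The last assertion follows from the first and Lemma 1. All dimensions and spans in this proof are real.

For a nonempty face $\Phi$, take $x\in\operatorname{ri}\Phi$. The cone $R=R_X(x)$ does not depend on this choice. Put
$$V(\Phi)=R\cap(-R),\qquad W(\Phi)=\overline R\cap(-\overline R).$$
Then $V(\Phi)$ is the subspace parallel to the affine hull of $\Phi$. Call $\Phi$ *sharp* if $V(\Phi)=W(\Phi)$. The set $X$ and its facets, meaning its faces of dimension $\dim X-1$, are sharp.

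(i) *Any closed convex set has countably many sharp faces.*

This is the standard argument for counting vertices. If $\Phi$ is sharp, $R^*$ spans $V(\Phi)^\perp$, so $\operatorname{ri}\Phi-R^*$ has interior points. The nearest point map onto $X$ sends this set into $\operatorname{ri}\Phi$. The sets belonging to different faces are therefore disjoint, and there are only countably many.

(ii) *If $\Phi$ is not sharp, then $V=V(\Phi)$ is a complex subspace, and $W=W(\Phi)$ equals $V+\mathbb Rw$ for some $w$ with $iw\in\overline R\setminus W$.*

Let $w\in W\setminus V$. The cone $\overline R\cap\mathbb Cw$ contains $\mathbb Rw$, and by (2) it is the closure of $R\cap\mathbb Cw$. A convex cone that is dense in a subspace equals that subspace. Since $w\notin V$, it follows that $\overline R\cap\mathbb Cw$ is neither $\mathbb Rw$ nor $\mathbb Cw$. So it is a half-plane, and exactly one of $\pm iw$ lies in $\overline R$.

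The sets
$$W^\pm=\{w\in W\setminus V\mid\pm iw\in\overline R\}$$
thus partition $W\setminus V$. They are relatively closed, and $W^-=-W^+$. Hence $W\setminus V$ is disconnected. This forces $\dim W=\dim V+1$, with $W^+$ an open half of $W$.

Fix $w\in W^+$. For $v\in V$ and $\varepsilon>0$ we have $i(\pm v+\varepsilon w)\in\overline R$, and so $iv\in W$. Both of $\pm i(iv)$ lie in $\overline R$, so $iv\in V$. This proves (ii).

In particular, every face of odd dimension is sharp. For a face that is not sharp, write $\overline R=W+Q$ with $Q=\overline R\cap W^\perp$. The cone $Q$ is closed, nonzero and contains no line. Call the face *exceptional* if $\dim Q=1$.

(iii) *Only countably many faces are not exceptional.*

By (i), we need only consider a face $\Phi$ that is not sharp and has $\dim Q\ge2$. Let $\mathbb R_+u$ be an exposed ray of $Q$ and put $G=W+\mathbb R_+u$. There is $\ell\in R^*$ with $G=\overline R\cap\ell^\perp$. Hence
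$$\Phi_G=X\cap(x+G)=X\cap(x+\ell^\perp)$$
is a face containing $\Phi$. We claim that
$$V(\Phi_G)=\operatorname{span}G.\tag{6}$$

If $iw\in G$, put $u'=iw$. Otherwise $\langle\ell,iw\rangle>0$, and we put $u'=u+sw$, choosing the real number $s$ so that $\langle\ell,iu'\rangle=0$. In both cases $u'\in G\setminus W$ and $\mathbb Cu'\subset\ell^\perp$. By (2), $u'$ is a limit of vectors of $R\cap\mathbb Cu'\subset G$. Thus $R\cap G\not\subset W$, and consequently
$$V\subset V(\Phi_G)\subset\operatorname{span}G,\qquad V(\Phi_G)\not\subset W .$$
For $y\in\operatorname{ri}\Phi_G$ we have $y-x\in R_X(y)$, so $R\subset R_X(y)$. Therefore
$$W(\Phi_G)\supset W+V(\Phi_G)=\operatorname{span}G .$$
If (6) failed, $\Phi_G$ would not be sharp. But $\dim\operatorname{span}G=\dim V+2$, so $\Phi_G$ would have the odd dimension $\dim V+1$, contrary to (ii). This proves (6).

If $\dim Q=2$, then $Q$ has two exposed rays. By (6), both give facets of $X$, which are sharp. If $\dim Q\ge3$, then $Q$ has at least three exposed rays by Result 3. Distinct cones $G$ intersect in $W$, so at most one of them contains $iw$. For each of the others, $\operatorname{span}G$ contains $w$ but not $iw$, and $\Phi_G$ is sharp by (6) and (ii).

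In either case there are two sharp faces whose intersection is $\Psi=X\cap(x+W)$. Since $\dim W=\dim\Phi+1$, the face $\Phi$ is $\Psi$ or a facet of $\Psi$. By (i), there are countably many possible sets $\Psi$, and each has countably many facets. This proves (iii).

(iv) *If $X$ is not a planar cylinder, only countably many faces are exceptional.*

Let $\Phi$ be exceptional. Then $\overline R=W+\mathbb R_+iw$, so the affine hull of $X$ is $x+V+\mathbb Cw$. All exceptional faces thus have dimension $\dim X-2$. The nonempty proper faces of $\Phi$ therefore belong to the countable family in (iii).

If $\Phi$ were an affine set, the closed convex set $X$ would contain $x+V$. It would then satisfy $X+V=X$ and be a planar cylinder.

If $\Phi$ is a closed half of an affine set, let $\Phi_1$ be its relative boundary. Then $V(\Phi_1)$ is a real hyperplane of the complex space $V$. Hence $V=V(\Phi_1)+iV(\Phi_1)$, and $\Phi=X\cap(\Phi_1+V)$ is determined by $\Phi_1$.

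In the remaining case, Result 2 shows that $\Phi$ is the smallest face containing some two of its proper faces. Altogether there are countably many possibilities for $\Phi$. ∎

**THEOREM 3.** *Let $T$ be a nonzero complex subspace. If $S-M$ is polyhedral or a planar cylinder, then $(M,S,T)$ is unconditional. The converse holds if $M$ is semialgebraic as a subset of $\mathbb R^{2m}$.*

**Proof.** Put $X=S-M$. The polyhedral case follows from Lemma 1.

Let $X=x_0+E+\Delta w$. It suffices to test subspaces $L\subset H=E+\mathbb Cw$. At any point of $X$ we have $R+E=R$. A functional on $L$ that is nonnegative on $R\cap L$ therefore vanishes on $L\cap E$. If $L\subset E$, it is zero. Otherwise $L+E=H$, and the functional has an extension vanishing on $E$. This extension is nonnegative on $R=(R\cap L)+E$. So $L$ is regular.

For the converse, suppose $X$ is not a planar cylinder. By Theorem 2 it has countably many faces. Its recession cone is $S$. Put $S_0=S\cap(-S)$, and let $Z$ be the set of extreme points of $X\cap S_0^\perp$. Each $y\in Z$ gives a different face $y+S_0$ of $X$, so $Z$ is countable. It is also semialgebraic, by the Tarski–Seidenberg theorem, and hence finite. Thus $X=\operatorname{conv}Z+S$ ([12], Theorem 18.5) is polyhedral. ∎

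The semialgebraic assumption cannot be removed. For $\zeta=\xi+i\eta$ in the region $\Pi=\{\eta\ge\xi^2\}$, and for integers $p,q$ with $q\ge1$, put
$$\ell_{pq}(\zeta)=p^2-2pq\xi+q^2\eta=(p-q\xi)^2+q^2(\eta-\xi^2),\qquad \mu(\zeta)=\inf_{p,q}\ell_{pq}(\zeta).$$
Apart from the exclusion of $q=0$, this is the arithmetical minimum of a binary quadratic form. Its local finiteness is familiar from the theory of Voronoi and Ryshkov [13]. What we need is evident from the second expression for $\ell_{pq}$:

(7) on a compact subset of $\operatorname{int}\Pi$, only finitely many $\ell_{pq}$ take a value below any given bound.

Thus $\mu$ is concave, and on $\operatorname{int}\Pi$ it is positive and locally the minimum of finitely many affine functions. At a boundary point $\gamma(t)=t+it^2$ it equals $\inf(p-qt)^2$, which is $0$ by Dirichlet's approximation theorem. Being nonnegative and upper semicontinuous, $\mu$ is continuous on all of $\Pi$.

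For $m\ge2$ and a compact set $Y\subset\mathbb R$ with at least three points, define
$$\Delta_Y=\operatorname{conv}\gamma(Y),\qquad M_Y=\{(\zeta,z)\in\mathbb C\times\mathbb C^{m-1}\mid\zeta\in\Delta_Y,\ \|z\|\le\mu(\zeta)\}.$$
Then $M_Y$ is a convex body, and the points $(\gamma(t),0)$, $t\in Y$, are among its extreme points.

**THEOREM 4.** *Let $m\ge2$, let $T$ be a nonzero complex subspace, and let $Y\subset\mathbb R$ be compact with at least three points. Then $(M_Y,\{0\},T)$ is unconditional if and only if every element of $Y$ is rational.*

**Proof.** By Lemma 1, it suffices to show that $M_Y$ fails $U_1$ if $Y\not\subset\mathbb Q$, and has every property $U_d$ if $Y\subset\mathbb Q$.

A point $\zeta\in\Delta_Y\cap\operatorname{int}\Pi$ is not extreme in $\Delta_Y$. It is therefore interior to $\Delta_Y$ or relatively interior to an edge. By (7), $M_Y$ coincides with a polyhedron near each of its points over $\zeta$, and every subspace is regular there.

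The remaining points are $x=(\gamma(t),0)$ with $t\in Y$. Let $R$ be the cone of feasible directions at $x$. For $\zeta_1\in\Delta_Y\cap\operatorname{int}\Pi$ and $0<s\le1$, put $\zeta_s=(1-s)\gamma(t)+s\zeta_1$. Then
$$\ell_{pq}(\zeta_s)=(1-s)(p-qt)^2+s\,\ell_{pq}(\zeta_1).\tag{8}$$

(i) *Let $t$ be irrational.* No $p-qt$ vanishes, so (7) and (8) give $\mu(\zeta_s)/s\to\infty$ as $s\to0$. Fix $e\in\mathbb C^{m-1}$ with $\|e\|=1$. The vectors
$$\left(\frac{s(\zeta_1-\gamma(t))}{\mu(\zeta_s)},\ e\right)$$
belong to $R$ and tend to $(0,e)$. But $R\cap\mathbb C(0,e)=\{0\}$, because $\mu(\gamma(t))=0$. Hence (2) fails for a complex line.

(ii) *Let $t=p_0/q_0$ in lowest terms, with $q_0\ge1$.* If $p=qt$, then $\ell_{pq}=j^2\ell_{p_0q_0}$ for a positive integer $j$. So the finitely many pairs with $\ell_{pq}(\zeta_1)<\ell_{p_0q_0}(\zeta_1)$ all have $p\ne qt$. By (8),
$$\mu(\zeta_s)=\ell_{p_0q_0}(\zeta_s)\quad\text{for all sufficiently small }s.$$
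Put $\Gamma=R_{\Delta_Y}(\gamma(t))$ and $\lambda(\delta)=\ell_{p_0q_0}(\gamma(t)+\delta)$. The function $\lambda$ is real linear. Every nonzero $\delta\in\Gamma$ is a positive multiple of some $\zeta_1-\gamma(t)$ as above, since $\Pi$ is strictly convex. Therefore
$$R=\{(\delta,z)\mid\delta\in\Gamma,\ \|z\|\le\lambda(\delta)\}.$$
The same formula with $\overline\Gamma$ describes $\overline R$. Closed convex cones in the plane are polyhedral, so $\overline R$ is polyhedral and (3) holds for every $L$.

The cone $\Gamma$ is generated by the vectors $\gamma(t')-\gamma(t)$, $t'\in Y\setminus\{t\}$, on which $\lambda$ takes the positive values $q_0^2(t'-t)^2$. Hence $\Gamma\cap\{\lambda=1\}$ is the convex hull of the points
$$q_0^{-2}\left(\frac{1+2it}{t'-t}+i\right),\qquad t'\in Y\setminus\{t\}.$$
Since $Y$ is compact, these form a closed subset of a real line, and their convex hull is closed. It follows that $\lambda=0$ on $\overline\Gamma\setminus\Gamma$, and so
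$$\overline R\setminus R\subset\overline\Gamma\times\{0\}.$$
A complex subspace $L$ containing a vector of $\overline R\setminus R$ must therefore contain $\mathbb C\times\{0\}$. That vector is then a limit of vectors in $\Gamma\times\{0\}\subset R\cap L$. This proves (2), and every complex subspace is regular at $x$. ∎

**REMARK.** The choice $Y=\{0,1,\frac12,\frac13,\dots\}$ gives a body that needs no hypothesis and is neither a polytope nor a planar cylinder. More generally, every countable compact metric space embeds in $\mathbb Q$, and hence in the set of extreme points of such a body.

**COROLLARY.** *Let $m\ge2$ and let $T$ be a nonzero complex subspace. In the Hausdorff metric, the convex bodies $M\subset\mathbb C^m$ for which $(M,\{0\},T)$ is unconditional do not form an analytic family. In particular, they do not form a Borel family.*

**Proof.** The body $M_Y$ is the image of $\Delta_Y\times\{\beta\mid\|\beta\|\le1\}$ under the continuous map $(\zeta,\beta)\mapsto(\zeta,\mu(\zeta)\beta)$. Hence $Y\mapsto M_{Y\cup\{2,3\}}$ is continuous on the nonempty compact subsets of $[0,1]$. Apply Theorem 4 and Result 4. ∎

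So no Borel condition on $M$ can extend the classification of Theorem 3 to all compact convex sets. We show next that its independence of $\dim T$ also fails in general.

**THEOREM 5.** *For every $d\ge2$ there is a convex body $X\subset\mathbb C^{d+1}$ for which (1) fails for exactly one pair consisting of a point $x\in X$ and a complex subspace $L$. This subspace has complex dimension $d$.*

*Consequently, if $2\le d\le m-1$, there is a compact convex $M\subset\mathbb C^m$ such that $(M,\{0\},\mathbb C^n)$ is unconditional exactly when $n<d$.*

**Proof.** The second assertion follows from the first and Lemma 1, on embedding $M=-X$ in $\mathbb C^m$.

(i) *An auxiliary cone.* Let $e_0,\dots,e_d$ be the standard basis of $\mathbb C^{d+1}$. Let $U$ be the real subspace with ordered basis
$$ie_1,\ e_2,\ ie_2,\ \dots,\ e_d,\ ie_d .$$
Let $U_+$ be the set of lexicographically positive vectors of $U$, that is, the nonzero vectors whose first nonzero coordinate is positive. Enumerate the vectors of $U_+$ with rational coordinates as $r_1,r_2,\dots$. Let $P$ be the convex cone generated by the vectors
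$$p_k=e_1+\frac{r_k}{k|r_k|}.$$
A positive combination of vectors of $U_+$ is nonzero, so $e_1\in\overline P\setminus P$. We claim that
$$e_1\in P+\mathbb Re\quad\text{whenever }0\ne e\in\mathbb Re_1+U.\tag{9}$$

For rational $r\in U_+$, infinitely many $k$ satisfy $r_k/|r_k|=r/|r|$, and for these $k|r|e_1+r\in P$. Every $q\in U_+$ is a positive combination of rational vectors of $U_+$ whose first nonzero coordinate is in the same position. Hence $ce_1+q\in P$ for arbitrarily large $c$.

Now write $e=\alpha e_1+q$ with $q\in U$. If $q=0$, (9) is clear. Otherwise we may change the sign of $e$ so that $q\in U_+$. Then $(c-\alpha)e_1=(ce_1+q)-e$, with a suitable $c>\alpha$, proves (9).

(ii) *A cone and its polar.* Let $N$ be the convex cone generated by
$$e_0,\qquad ie_0,\qquad a_k=e_0+p_k/k\quad(k\ge1).$$
Put
$$\Theta=N^*,\qquad G=\{t\in\Theta\mid\langle t,e_0\rangle=\langle t,e_1\rangle=0\}.$$
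The vectors $e_0,ie_0,e_1,ie_1$ belong to $\Theta$. Any $t\in G$ has the form $\alpha ie_0+t'$, where $\alpha\ge0$, $t'\in U$, and $\langle t',r_k\rangle\ge0$ for all $k$. The $r_k$ are dense in the half-space $\langle ie_1,\cdot\rangle\ge0$ of $U$, so $t'\in\mathbb R_+ie_1$. Thus $G=\mathbb R_+ie_0+\mathbb R_+ie_1$, and
$$-it\in\Theta\setminus G\quad\text{for every }t\in G\setminus\{0\}.\tag{10}$$

(iii) *For a complex subspace $E$, the cone $N'=N+E$ is closed if and only if $E\ne\mathbb Ce_0$.*

The cone $N+\mathbb Ce_0=P+\mathbb Ce_0$ is not closed, since $P$ is not. Let $E\ne\mathbb Ce_0$. If $-e_0\notin N'$, Lemma 2 applies to the sequence $a_k\to e_0$. This covers $E=\{0\}$.

Suppose $-e_0\in N'$. Then $N'$ is generated by $\pm e_0$, $ie_0$, the $p_k$, and finitely many generators of $E$. The space $E$ contains a vector outside $\mathbb Ce_0$, and we may multiply it by a nonzero scalar to make its $e_0$-coordinate real. Hence $N'$ contains a line $\mathbb Re$ as in (9), and $e_1\in N'$. If $-e_1\notin N'$, Lemma 2 applies to the sequence $p_k\to e_1$.

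Finally, suppose $N'$ contains both $\pm e_0$ and $\pm e_1$. Then $(N')^*=\Theta\cap E^\perp$ is contained in $G$. Since $E^\perp$ is complex, (10) forces $(N')^*=\{0\}$. So $N'$ is the whole space, and (iii) is proved.

(iv) *The body.* The set $J=\{k\mid\langle r_k,ie_1\rangle=0\}$ is infinite because $d\ge2$. Put
$$\psi=\sum_{k\in J}2^{-k}a_k .$$
The functional $\langle\psi,\cdot\rangle$ is nonnegative on $\Theta$ and vanishes on $G$. If it vanishes at $t\in\Theta$, then $\langle t,a_k\rangle=0$ for all $k\in J$. Letting $k\to\infty$ gives $\langle t,e_0\rangle=0$. Then $\langle t,p_k\rangle=0$ for $k\in J$, and so $\langle t,e_1\rangle=0$. Hence $\Theta\cap\psi^\perp=G$.

The cone $\Theta$ coincides with a polyhedron near each $t\in\Theta\setminus G$. Indeed, if $\langle t,e_0\rangle>0$, all but finitely many of the inequalities $\langle a_k,\cdot\rangle\ge0$ hold throughout a fixed neighbourhood of $t$. If $\langle t,e_0\rangle=0$, then $\langle t,p_k\rangle\ge0$ for all $k$, and $t\notin G$ gives $\langle t,e_1\rangle>0$. On a fixed neighbourhood of $t$, all but finitely many of those inequalities then follow from $\langle e_0,\cdot\rangle\ge0$.

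Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$, $\varphi(1/j)=1/j^2$ for $j\ge1$, and linear interpolation. It is convex and increasing, positive on $(0,1]$, and $\varphi(s)/s\to0$ as $s\to0$. Set
$$X=\{t\in\Theta\mid\|t\|\le1,\ \varphi(\|t\|)\le\langle\psi,t\rangle\}.$$
This set is compact and convex, and $X\cap G=\{0\}$. It coincides with a polyhedron near each of its nonzero points, so all subspaces are regular at those points. At the origin,
$$R=R_X(0)=\{0\}\cup(\Theta\setminus G).$$
Since $e_0+ie_0$ is interior to $\Theta\setminus G$, the set $X$ is a convex body.

Let $L$ be a complex subspace and $0\ne t\in G\cap L$. By (10), $t-\varepsilon it\in R\cap L$ for every $\varepsilon>0$. Therefore $\overline{R\cap L}=\Theta\cap L$. In particular $\overline R=\Theta$, and (2) holds for every $L$. Since $N$ is closed, $R^*=N$. By (iii), condition (3) fails exactly when $L^\perp=\mathbb Ce_0$. ∎

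**REMARK.** The subspace $\mathbb C^m$ is always regular, so $U_{m-1}$ implies every $U_d$. Let $\mathcal U_d$ be the class of compact convex sets in $\mathbb C^m$ with property $U_d$. For $m\ge2$ and $S=\{0\}$, Lemma 1 and Theorems 1, 4 and 5 show that the nonzero polyhedral cones $T$, in all dimensions, give exactly $m$ different answers to our question:
$$\{\text{polytopes}\}\subsetneq\mathcal U_{m-1}\subsetneq\dots\subsetneq\mathcal U_1 .$$

## Special cases

If $M=\{0\}$, then $S-M$ is polyhedral and (4) holds for every $T$. This recovers the duality theorem of Mond [9].

If $T=\{z\mid|\arg z_j|\le\beta_j,\ j=1,\dots,n\}$ with $0\le\beta_j\le\pi/2$, as in Levinson [6], then $T$ is not a complex subspace. By Theorem 1, the hypothesis of [7] can be deleted for all data exactly when $S-M$ is polyhedral.

If $m=1$ and $T=\mathbb C^n$, then $S-M$ is a planar cylinder. By Theorem 3, the hypothesis can be deleted for every $M$ and $S$.

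If $S=\{0\}$, $T=\mathbb C^n$, and $e^{i\theta}M=M$ for all real $\theta$, then each nonzero extreme point of $M$ lies on a circle of extreme points. By Theorems 2 and 3, the triple is unconditional exactly when $M$ lies in a complex line. Consider, for example, the sets
$$M=\sum_{j=1}^r\{Q_ju\mid u^HQ_ju\le1\},$$
with $Q_j$ positive semidefinite Hermitian, which produce the terms $(v^HQ_jv)^{1/2}$ in Problem D. For these the condition is $\operatorname{rank}(Q_1+\dots+Q_r)\le1$.

If $f(z,\bar z)=c^Hz$, then after a change of sign Problem D is an instance of Problem P for the triple $(K,T^*,S^*)$, and its dual is the original problem. The necessity part of Lemma 1 uses only linear objectives. Hence the converse duality theorem ([7], Result 3) holds without its hypothesis for all $A,b,c,M$ exactly when $(K,T^*,S^*)$ is unconditional, and Theorems 1–5 apply to that triple.
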